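\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Calibration for Ordered Weighted Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Reddi et al.\ (2019) that pairwise and binary ordered weighted losses are calibrated for top-$k$ retrieval. We give one short argument for both families. It replaces the term-by-term analysis of a perturbed risk by a single inequality on the weights, which holds label by label and does not involve the data distribution. The argument also covers risks whose infimum is not attained, a case the original proof leaves untreated. This case matters: the binary half of the theorem is false as stated, for instance for the sigmoid loss. We prove the pairwise half in full, and the binary half for exactly those base losses for which it is true. These include all admissible convex ones.
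\end{abstract}

\section{INTRODUCTION}

A retrieval model scores $K$ labels and returns the $k$ best. It is trained with a surrogate loss, and the least one can ask of the surrogate is \emph{calibration}: scores with nearly optimal surrogate risk should select the $k$ most probable labels. \citet{reddi} studied Ordered Weighted Losses (OWLs), which weight each negative label according to its rank, in a pairwise form (POWL) and a binary form (BOWL). Their main result, Theorem~4 in the arXiv version, asserts that both forms are calibrated under a tail condition on the label distribution. It supplies the statistical justification for their Stochastic Negative Mining algorithm.

The original proof handles the two forms separately. For each, it perturbs a minimizer with tied scores, expands the risk into four groups of terms, and determines the signs of their derivatives. It concerns only scores that attain the infimum of the risk, whereas calibration is a statement about all minimizing sequences.

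In this paper we compare losses \emph{before} averaging over the label, which makes the expansion unnecessary. This leads to the following results:
\begin{enumerate}
\item {\bf One proof for both losses.} Calibration follows from two short lemmas, each covering POWLs and BOWLs together. Only elementary calculus is used.
\item {\bf Fewer assumptions.} We do not assume that a minimizer exists, and we drop the requirement that all BOWL weights be positive.
\item {\bf A sharp correction.} The BOWL claim fails for some bounded base losses, so it cannot be proved verbatim. We determine exactly which base losses must be excluded.
\end{enumerate}

\subsection{Related work}
The closest work is that of \citet{reddi}, and we know of no other proof of their theorem. We keep their plan of first ordering the scores and then excluding a tie. The direction in which we split a tie is also theirs, up to scaling and the choice of which tied score is raised. What is new is the label-by-label inequality used to analyze it. The plan goes back to \citet{zhang}, who treated the pairwise comparison and one-versus-all losses, that is, constant weights. We also borrow from that paper the device of letting a minimizing sequence converge in the extended reals.

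Ordered weighted pairwise losses are due to \citet{usunier}. Top-$k$ calibration of other surrogates is studied by \citet{lapin} and \citet{yang}. The optimal score for the binary sigmoid loss is known to be infinite \citep[see, e.g.,][]{sypherd}, and our counterexample rests on this phenomenon. No result from these papers is used in our proofs.

\section{PRELIMINARIES AND NOTATION}

Fix integers $1\le k<K$. For $v\in\R^K$, let $v_{[j]}$ be its $j$-th largest entry, and let $v^{-y}\in\R^{K-1}$ be $v$ with entry $y$ deleted. A vector is \emph{sorted} if its entries are non-increasing. The standard basis vectors are $e_1,\dots,e_K$.

Calibration is a condition on one input at a time. We therefore fix an input, write $\alpha_y$ for the conditional probability of label $y$, and number the labels so that $\alpha$ is sorted. As in \citet{reddi}, $\alpha_k>\alpha_{k+1}$, so the optimal prediction is $\{1,\dots,k\}$. A score vector $v$ is \emph{bad} if $v_y\le v_{[k+1]}$ for some $y\le k$, and \emph{Bayes compatible} otherwise. Thus a Bayes compatible vector gives the optimal prediction under every tie-breaking rule. For a loss $\ell$, put
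\[
\Psi(v)=\sum_{y=1}^K\alpha_y\,\ell(v,y),\qquad \Psi^*=\inf_{v\in\R^K}\Psi(v).
\]
A sequence $v^n$ is \emph{minimizing} if $\Psi(v^n)\to\Psi^*$.

\begin{Def}
The loss $\ell$ is calibrated if, at every input, $\Psi^*<\inf\{\Psi(v): v\text{ is bad}\}$. Equivalently, no minimizing sequence consists of bad vectors.
\end{Def}

\section{CALIBRATION OF ORDERED WEIGHTED LOSSES}

Throughout, the base loss $\phi:\R\to[0,\infty)$ is non-increasing with $\phi(0)\ge1$, and the weight vector $\theta\in\R^{K-1}$ is non-negative.

\begin{Def}[\citealp{reddi}]
The $(\phi,\theta)$-POWL and the $(\phi,\theta)$-BOWL are, respectively,
\[
\ell(v,y)=\sum_{j=1}^{K-1}\theta_j\,\phi\big(v_y-v^{-y}_{[j]}\big),
\qquad
\ell(v,y)=\phi(v_y)+\sum_{j=1}^{K-1}\theta_j\,\phi\big(-v^{-y}_{[j]}\big).
\]
\end{Def}

The hypotheses of the original theorem, with denominators cleared, are:
\begin{enumerate}
\item[(A1)] $\phi$ is differentiable, and $\phi'(s)<0$ for $s\le0$.
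\item[(A2)] $\theta_j=1/k$ for $j\le k$, and $\theta_j\le1/k$ for $j>k$.
\item[(A3)] At every input, $\sum_{j=k+1}^m\alpha_j<k\alpha_k\sum_{j=k+1}^m\theta_j$ for all $k<m\le K$.
\end{enumerate}
For $m=K$, (A3) mentions a number $\theta_K$ that is not part of the loss and is left undefined in the original. We read it as $1/k$, the choice allowed by (A2) that makes the hypothesis weakest.

\begin{Thm}[Calibration]\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item The POWL is calibrated.
\item For the BOWL, every minimizer of $\Psi$ is Bayes compatible. If $\phi$ is unbounded, and in particular if it is convex, the BOWL is calibrated.
\end{enumerate}
\end{Thm}

Appendix~\ref{app:main} contains the proof. Its idea is as follows. Sorting the scores reduces the problem to excluding a tie between positions $k$ and $k+1$. At a sorted vector $u$ with such a tie, there are a direction $z$ and a number $\rho>0$, neither depending on $\alpha$, such that as $\delta\downarrow0$,
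\[
\ell(u+\delta z,y)\le\ell(u,y)-\rho\,\delta z_y+o(\delta)\qquad\text{for every label }y.
\]
Condition (A3) gives $\ip{\alpha}{z}>0$, so averaging over $y$ shows that the tie is not optimal.

\subsection{Bounded base losses}

The original theorem claims that the BOWL is calibrated for every $\phi$ satisfying (A1), provided the weights are positive. To see that this is false, take
\[
\phi(s)=\frac{2}{1+e^{s}},\quad K=4,\quad k=1,\quad\theta=(1,1,1),\quad\alpha=(0.4,\,0.2,\,0.2,\,0.2).
\]
The hypotheses hold, and (A3) would hold even with $\theta_K=0$. Since $\phi(s)+\phi(-s)=2$,
\[
\Psi(v)=2+\sum_{i=1}^4(1-2\alpha_i)\,\phi(-v_i)>2 .
\]
The vectors $v^n=(1-n,\,2-n,\,3-n,\,4-n)$ rank the most probable label last, and yet $\Psi(v^n)\to2$. The next result, proved in Appendix~\ref{app:bounded}, settles all bounded base losses.

\begin{Thm}[Bounded base losses]\label{thm:bounded}
Let $\phi$ be bounded and satisfy (A1). Denote its limits by $\phi(\pm\infty)$, and set
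\[
r(s)=\frac{\phi(s)-\phi(+\infty)}{\phi(-\infty)-\phi(-s)} .
\]
\begin{enumerate}
\item If $\liminf_{s\to\infty}r(s)=0$, the BOWL is calibrated whenever (A2) and (A3) hold.
\item Otherwise, for every $k$ there are $K$ and $\alpha$ for which the BOWL with all $\theta_j=1/k$ satisfies (A3) but is not calibrated.
\end{enumerate}
\end{Thm}

\section{DISCUSSION}

The proof separates the roles of the hypotheses. The label-by-label inequality needs only (A1) and (A2), and the tail condition (A3) then fixes the sign of one inner product. The two loss families differ in one respect: a POWL is translation invariant, so a tie can always be placed at zero, while tied BOWL scores can escape to infinity when $\phi$ is bounded. Our argument is qualitative. It would be interesting to turn it into an explicit excess risk bound for smooth $\phi$.

\appendix
\section*{Appendix}
\subsection*{Appendix Notation}
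A \emph{tie at level $t$} is a minimizing sequence of sorted vectors $u^n$ that converges to some $u\in[-\infty,\infty]^K$ with $u_k=u_{k+1}=t$. We write $\psi(s)=\phi(-s)-\phi(s)$. By (A1), $\psi'(s)=-\phi'(-s)-\phi'(s)>0$, so $\psi$ is strictly increasing.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppose there is a minimizing sequence of bad vectors. For the POWL, which is translation invariant, we may assume that each has $(k+1)$-th largest entry $0$. Lemma~\ref{lem:sort} below turns the sequence into a tie $u^n$ at some level $t$, and Lemma~\ref{lem:split} says that $t$ is infinite. We obtain a contradiction in each case of the theorem.

For the POWL, $t=0$. For a bad minimizer of the BOWL risk, start from the constant sequence; then $t$ is finite. For the BOWL with $\phi$ unbounded, $\phi(s)\to\infty$ as $s\to-\infty$, so $t=\pm\infty$ would give
\[
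\Psi(u^n)\ge\alpha_k\,\ell(u^n,k)\ge\alpha_k\big(\phi(u^n_k)+\tfrac1k\phi(-u^n_{k+1})\big)\to\infty .
\]
Finally, a convex $\phi$ is unbounded because $\phi(s)\ge\phi(0)+\phi'(0)s$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:main}}

\begin{Lem}[Sorting]\label{lem:sort}
Let $v^n$ be a minimizing sequence of bad vectors, with $v^n_{[k+1]}=0$ in the POWL case. Then some subsequence of their sorted copies $u^n$ is a tie.
\end{Lem}

\begin{proof}
Write $v=v^n$ and $w=u^n$. In passing from $\ell(w,i)$ to $\ell(w,i+1)$, the score of the true label falls from $w_i$ to $w_{i+1}$, the $i$-th negative score rises from $w_{i+1}$ to $w_i$, and nothing else changes. No term of the loss decreases, so $\ell(w,1)\le\dots\le\ell(w,K)$. For $i=k$, keeping only the summand $j=k$ and, for the BOWL, the leading term gives
\begin{equation}\label{eq:gap}
\ell(w,k+1)-\ell(w,k)\ge\tfrac1k\big(\psi(w_k)-\psi(w_{k+1})\big).
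\end{equation}

Since $\ell(v,y)=\ell(w,i)$ whenever $v_y=w_i$, the list $\ell(w,\cdot)$ is the increasing rearrangement of $\ell(v,\cdot)$. Hence the partial sums $S_i=\sum_{y\le i}\big(\ell(v,y)-\ell(w,y)\big)$ are non-negative, and $S_K=0$. As $v$ is bad, one of $\ell(v,1),\dots,\ell(v,k)$ is at least $\ell(w,k+1)$, while the others sum to at least $\sum_{y<k}\ell(w,y)$. So $S_k$ is at least the left side of \eqref{eq:gap}. Summing by parts,
\[
\Psi(v)-\Psi(w)=\sum_{i<K}(\alpha_i-\alpha_{i+1})S_i\ge\frac{\alpha_k-\alpha_{k+1}}{k}\big(\psi(w_k)-\psi(w_{k+1})\big)\ge0 .
\]
Thus $u^n$ is minimizing and $\psi(u^n_k)-\psi(u^n_{k+1})\to0$. Take a subsequence converging to some $u\in[-\infty,\infty]^K$. Since $\psi$ is strictly increasing, $u_k=u_{k+1}$.
\end{proof}

\begin{Lem}[Splitting]\label{lem:split}
There is no tie at a finite level.
\end{Lem}

\begin{proof}
Suppose $u^n\to u$ is a tie at level $t\in\R$. The indices $i$ with $u_i=t$ form a block $\{p,\dots,m\}$ with $p\le k<m$. Put
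\[
W=k\sum_{j=k+1}^m\theta_j,\qquad z=We_p-(e_{k+1}+\dots+e_m).
\]
Since $\alpha_p\ge\alpha_k$, (A3) gives $\ip{\alpha}{z}>0$.

\medskip\noindent\emph{The weight inequality.} For every label $y$,
\begin{equation}\label{eq:key}
\ip{\theta}{z^{-y}}+z_y/k\le0 .
\end{equation}
Indeed, the left side is $\ip{\tilde\theta}{z}$, where $\tilde\theta\in\R^K$ is $\theta$ with an entry $1/k$ inserted at position $y$. By (A2), $\tilde\theta_p=1/k$, and the entries $\tilde\theta_{k+1},\dots,\tilde\theta_m$ are $\theta_{k+1},\dots,\theta_m$ in some order, except that $\theta_m$ is replaced by $1/k\ge\theta_m$ when $y\le m$. So $\ip{\tilde\theta}{z}\le W/k-W/k=0$.

\medskip\noindent\emph{The limit.} The vector $z$ is non-increasing on the block and zero outside it. Hence $u^n+\delta z$ is sorted for small $\delta\ge0$ and large $n$. Each term of $\ell(u^n+\delta z,y)$ then has the form $c\,\phi(a_n+\delta b)$, with $b$ and $c$ independent of $n$ and $\delta$.

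Fix $y$ with $\alpha_y>0$. Only terms with $bc\ne0$ depend on $\delta$. Such a term involves a score in the block, and $t$ is finite, so $a_n$ has a limit $a\in[-\infty,\infty]$. If $a$ is finite, the increment $\phi(a_n+\delta b)-\phi(a_n)$ tends to $\phi(a+\delta b)-\phi(a)$. If $a$ is infinite, the increment tends to $0$: the numbers $0\le\phi(a_n)\le\Psi(u^n)/(c\alpha_y)$ are bounded, so the monotone function $\phi$ has a finite limit at $a$. Therefore
\[
f_y(\delta)=\lim_{n\to\infty}\big(\ell(u^n+\delta z,y)-\ell(u^n,y)\big)
\]
exists, and its right derivative at $0$ is the sum of $cb\,\phi'(a)$ over these terms, where we define $\phi'(\pm\infty)=0$.

\medskip\noindent\emph{The contradiction.} Every score that moves has limit $t$, and $u^{-y}=u^{-k}$ whenever $z_y\ne0$. So the derivative is $f_y'(0)=-Pz_y+q_y\ip{\theta}{z^{-y}}$, where
\[
\begin{array}{lll}
P=-\sum_{j=1}^{K-1}\theta_j\,\phi'(t-u^{-k}_j), & q_y=-\phi'(u_y-t) & \text{for the POWL},\\[4pt]
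P=-\phi'(t), & q_y=-\phi'(-t) & \text{for the BOWL}.
\end{array}
\]
In both cases $P,q_y\ge0$, we have $q_y=q_k$ whenever $z_y\ne0$, and $\rho=P+q_k/k$ is positive by (A1). Now \eqref{eq:key} gives $f_y'(0)\le-\rho z_y$. Hence $F=\sum_{y:\,\alpha_y>0}\alpha_yf_y$ satisfies
\[
F(0)=0,\qquad F'(0)\le-\rho\,\ip{\alpha}{z}<0 .
\]
This is impossible, since $F(\delta)=\lim_n\Psi(u^n+\delta z)-\Psi^*\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

\begin{proof}
The denominator of $r(s)$ is positive for all real $s$ by (A1). For a sorted vector $w$, collecting terms gives
\begin{equation}\label{eq:sep}
\Psi(w)=\sum_{i=1}^K\big(\alpha_i\phi(w_i)+\beta_i\phi(-w_i)\big),\qquad
\beta_i=\sum_{y<i}\alpha_y\theta_{i-1}+\sum_{y>i}\alpha_y\theta_i .
\end{equation}

\emph{Part 1.} As $\phi$ is bounded, \eqref{eq:sep} extends continuously to sorted vectors in $[-\infty,\infty]^K$. The extension is still at least $\Psi^*$, because each such vector is a limit of finite sorted ones. If calibration fails, Lemmas~\ref{lem:sort} and~\ref{lem:split} give a sorted $u$ with $\Psi(u)=\Psi^*$ and $u_k=u_{k+1}=t\in\{-\infty,+\infty\}$.

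Let $I=\{i:u_i=t\}$. Replace every $u_i$ with $i\in I$ by $s$ if $t=+\infty$, and by $-s$ if $t=-\infty$. For large finite $s$ the vector stays sorted, and \eqref{eq:sep} changes by
\begin{equation}\label{eq:change}
\big(\phi(-\infty)-\phi(-s)\big)\,\big(A\,r(s)-B\big),
\end{equation}
where $A$ and $B$ are $\sum_{i\in I}\alpha_i$ and $\sum_{i\in I}\beta_i$ in some order. Both are positive, since $\alpha_k>0$ and $\beta_{k+1}\ge\alpha_k/k$. By hypothesis, \eqref{eq:change} is negative for some arbitrarily large $s$, a contradiction.

\emph{Part 2.} There is $s_0$ such that $r$ is bounded away from $0$ on $[s_0,\infty)$. For $s\le s_0$ we have $r(s)\ge(\phi(s_0)-\phi(+\infty))/\phi(-\infty)>0$. Hence $c=\inf_{s\in\R}r(s)>0$.

Take all $\theta_j=1/k$, and let $\alpha_i=2/(K+k)$ for $i\le k$ and $\alpha_i=1/(K+k)$ for $i>k$. Then (A3) holds. The weights are constant, so \eqref{eq:sep} is valid for unsorted $w$ too, with $\beta_i=(1-\alpha_i)/k$. Choose $K$ so large that $\alpha_i\le c\beta_i$ for all $i$. For any real $s$, the $i$-th summand of \eqref{eq:sep} at $w_i=-s$ exceeds its limit as $w_i\to-\infty$ by
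\[
\big(\phi(-\infty)-\phi(-s)\big)\,\big(\beta_i\,r(s)-\alpha_i\big)\ge0 .
\]
So every sequence whose coordinates all tend to $-\infty$ is minimizing. This includes the sequence of bad vectors $(1-n,\,2-n,\,\dots,\,K-n)$.
\end{proof}

\end{document}
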